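# Exact Minimax Exponents for Exponential Power Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For mixtures of $m$ smooth, strongly identifiable components, the minimax rate is $n^{-1/(4m-2)}$. We determine what replaces this rate for the distribution of the regression coefficients in finite mixtures of linear regressions whose errors are exponential power with unknown scales and shapes. The dimension and $m$ are fixed, the parameter space is compact, the shapes are at least one, and the covariates have a density, so there is no intercept. The minimax Wasserstein rate is $n^{-1/\kappa+o(1)}$ for an explicit $\kappa$ that depends on the arithmetic of the admissible shapes. This is proved for every $m$ when the components share a shape, and for $m\le 23$ and all sufficiently large $m$ when each has its own. If the interval of shapes contains an even integer, then $\kappa=4m-2$. Otherwise $\kappa$ is only of order $\sqrt m$, and it equals $4\sqrt m+O(1)$ for the heavy-tailed intervals $[1,p_+]$, $p_+<2$. For these intervals, with $m\ge2$ and weights bounded below, the separation needed to select the order and the variables together is $n^{-1/(2p_++1)}$. Procedures based on global maximization of a lightly penalized likelihood attain both exponents.

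**Keywords:** mixture regression; exponential power errors; minimax rate; nuisance parameters; order and variable selection

## 1. Introduction

Finite mixture of linear regression (FMLR) models describe populations whose hidden groups follow different regressions. Ref. [1] developed penalized variable selection for these models. Jiang, Liu, Zou and Huang [2] gave each component an exponential power (EP) error with its own scale and shape, and proposed to select the order and the variables together. Their root-$n$ theory assumes a nonsingular Fisher information, which fails when a component is superfluous or two components coincide. This leaves open how accurately the regressions can be learned when the order is unknown, and how the answer depends on the shapes.

For smooth kernels the corresponding question is well understood. Ref. [3] showed that an unknown order rules out uniform root-$n$ estimation. Ref. [4] proved that the minimax rate for $m$ components, near a mixture with $m_0$ components, is $n^{-1/(4(m-m_0)+2)}$ in strongly identifiable one-parameter families. Refs. [5,6] developed moment and minimum distance estimators for such problems. In regression mixtures, Ref. [7] obtained rates at a fixed true model, and Ref. [8] proved that variables can be selected consistently with an overspecified order. Both use twice differentiable kernels in the overspecified case, which excludes EP errors with shape below two. Ref. [9] studied minimax order estimation for separated Gaussian location mixtures.

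Rough kernels behave differently. Refs. [10,11] exploited slowly decaying characteristic functions, and Ref. [11] obtained polynomial sample bounds for mixtures of translates of one known law, such as the Laplace law. These results do not give exact rates. They also do not cover the model of [2], where components with different scales can cancel one another's cusps.

In this paper, we find the exact exponent for that model, under the conditions stated in Section 2. Two mixtures can be made hard to distinguish in two ways. A finite difference over $r$ nearby regression vectors cancels $r-1$ Taylor terms. A combination of $s$ scales at one regression vector cancels $s-1$ singular terms. Doing both on a grid takes $rs$ atoms. Our main step shows that no cheaper arrangement exists, even if the atoms collide at different speeds and the shapes vary. This product is the source of the square root.

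Several tools are borrowed. The decomposition into clusters follows [4], and the comparison of mixing measures through moments follows [5,6]. The Fourier identity is familiar from random coefficient models [12], and the exponent $2p+1$ of a single cusp is classical [13]. Our rank inequality is related to the use of hyperbolic crosses in Prony's method [14].

Section 2 gives the model and the main theorems. Section 3 constructs the estimators, and Section 4 evaluates the exponent. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Methodology

For $\eta=(\sigma,p)$, the EP density is

$$f_\eta(y)=\frac{C_p}{\sigma}\exp\Big(-\frac12\Big|\frac y\sigma\Big|^p\Big),\qquad C_p=\frac{p}{\Gamma(1/p)2^{1+1/p}}.$$

Let $G=\sum_j\pi_j\delta_{(\beta_j,\eta_j)}$ be a probability measure with at most $m$ atoms. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where

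$$f_G(y\mid x)=\sum_j\pi_jf_{\eta_j}(y-x^T\beta_j).\tag{1}$$

Write $P_G$ for the law of $(X,Y)$. The parameter of interest is the *coefficient distribution* $G^\beta=\sum_j\pi_j\delta_{\beta_j}$, whose support is denoted by $S(G)$. We use the following conditions.

**(C1)** $X$ has a Lebesgue density $\rho$ that is bounded away from zero on an open ball $U$, and $E\|X\|^{4m}<\infty$.

**(C2)** $\sigma_j\in[c_1,c_2]$ with $0<c_1<c_2$, $\|\beta_j\|\le c_3$, and $p_j\in I=[p_-,p_+]\subset[1,\infty)$. The interval $I$ may be a point.

Fix $1\le m_0\le m$ and $0<c_4\le c_3/m$, and put $k=m-m_0+1$. Let $\mathcal G$ consist of the $G$ satisfying (C2) that have $m_0$ regression vectors at mutual distances at least $c_4$. For $m_0=1$ this is no restriction, and $k=m$. In the *common shape* version of $\mathcal G$, all components of $G$ have the same unknown shape in $I$.

**(C3)** The shape is common, or $k\le23$, or $k\ge k_0$. Here $k_0$ is a constant, supplied by the proof, that depends only on $I$.

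**Remark 1.** *Condition (C1) covers normal designs and excludes an intercept. Condition (C3) is used only in the counting argument of Lemma A3. One can take $k_0=1$ if $I$ is a point or contains an even integer.*

Let $\lambda_s(p)$ be the $s$-th smallest member of $\{p,2p,3p,\dots\}$ that is not an even integer, with $\lambda_s(p)=\infty$ for even $p$. These are the exponents of the nonsmooth terms in the series of $f_\eta$ at zero. Put $\lambda_s=\max_{p\in I}\lambda_s(p)$. The maximum is attained, because $\lambda_s(p)\ge sp$ with equality for all but finitely many $p\in I$. Define

$$\kappa=\kappa(k)=\max_{r\ge2,\ s\ge1,\ rs\le2k}\ \min\{2r-2,\ 2\lambda_s+1\},\tag{2}$$

where $r$ and $s$ are integers. With $W_1$ the Wasserstein distance, let

$$R_n=\inf_{\hat\mu}\sup_{G\in\mathcal G}E_GW_1(\hat\mu,G^\beta).$$

**Theorem 1.** *Assume (C1) and (C2).*

*(a) $R_n\ge c(n\log n)^{-1/\kappa}$.*

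*(b) Under (C3), $R_n=n^{-1/\kappa+o(1)}$.*

*(c) Under (C3), $R_n\asymp n^{-1/\kappa}$ if $\kappa\ne2\lambda_s+1$ for all $s\ge1$, and also if $I$ is a point and $\kappa$ is not an even integer.*

Part (c) covers Laplace errors, normal errors and every known irrational shape, for all $m$ and $m_0$.

We next consider model selection. Fix $0<\pi_*\le4^{1-m}$, and let $\mathcal H$ consist of the $G$ satisfying (C2) whose weights are all at least $\pi_*$. Let $\mathcal H(\Delta)$ be the subclass in which the regression vectors of different components are at least $\Delta$ apart and every nonzero coefficient has modulus at least $\Delta$. The *model* of $G$ is the multiset of the sets $\{t:\beta_{jt}\ne0\}$. It records the order and the active variables of every component. Put

$$\kappa_0=\min\{4m-2,\ 2\lambda_1+1\}.$$

**Theorem 2.** *Assume (C1) and (C2).*

*(a) There is a procedure, depending on $\Delta$ and $\pi_*$, that selects a wrong model with probability at most $Cn^{-1/\kappa_0}/\Delta$, uniformly on $\mathcal H(\Delta)$.*

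*(b) If $n\Delta^{\kappa_0}\to0$, every procedure has worst-case error probability at least $1/2-o(1)$ on $\mathcal H(\Delta)$. When $2\lambda_1+1=4m-2$, we require in addition that $n\Delta^{\kappa_0}\log(1/\Delta)\to0$.*

Finally, let $Q_n(G)=\sum_i\log f_G(Y_i\mid X_i)$. Call $\tilde G$ a *near maximizer* over a class if it belongs to the class and $Q_n(\tilde G)\ge\sup Q_n-A\log n$ for a fixed $A$.

**Theorem 3.** *Assume (C1) and (C2).*

*(a) Under (C3), a near maximizer over $\mathcal G$ satisfies $\sup_{G\in\mathcal G}E_GW_1(\tilde G^\beta,G^\beta)\le n^{-1/\kappa+o(1)}$.*

*(b) A near maximizer over $\mathcal H$, followed by Step 3 of Section 3, selects a wrong model with probability at most $C(\log n/n)^{1/\kappa_0}/\Delta$, uniformly on $\mathcal H(\Delta)$.*

**Remark 2.** *Consider the criterion of [2] with the SCAD penalty [15], a fixed offset inside the logarithm, and both tuning parameters equal to $\sqrt{\log n/n}$. Its total penalty lies between $0$ and $C\log n$. Its global maximizers over these classes are therefore near maximizers.*

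## 3. Estimation Procedure

Let $x_0$ be the centre of $U$. Choose an open ball $W\subset\mathbb R^{d+1}$ around $(x_0,1)$ such that $1/2<u<2$ and $\xi/u\in U$ for all $(\xi,u)\in W$. For $\Omega\in C_c^\infty(W)$, $T\ge1$ and $b\in\mathbb R^d$, put

$$\psi_\Omega^{T,b}(x,y)=\frac1{\rho(x)}\int_0^\infty\Omega(ux,u)\,u^d e^{\mathrm iTu(y-x^Tb)}\,du,$$

with value zero for $x\notin U$. Let $\phi_\eta$ be the characteristic function of $f_\eta$. The substitution $\xi=ux$ gives

$$\int\psi_\Omega^{T,b}\,dP_G=\int\!\!\iint\Omega(\xi,u)\,e^{\mathrm iT\xi^T(\beta-b)}\phi_\eta(Tu)\,d\xi\,du\,dG(\beta,\eta).\tag{3}$$

For a signed measure $Q$, let $|Q|_{T,b}$ be the supremum of $|\int\psi_\Omega^{T,b}dQ|$ over all $\Omega$ whose $L^2$ Sobolev norm of order $d+2$ is at most one. From now on, $T$ ranges over $1,2,4,\dots$, and $\mathbb P_n$ is the empirical measure.

**Step 1.** For a cutoff $\tau\ge1$, let $L_T=1+\min\{\log T,\log(\tau/T)\}$ and

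$$M_n(G)=\max_{T\le\tau}\ \max_{b\in S(G)}\frac{\sqrt{nT}}{L_T}\,|\mathbb P_n-P_G|_{T,b}.$$

**Step 2.** Choose $\hat G$ with $M_n(\hat G)\le\inf M_n+1$. For Theorem 1, minimize over $\mathcal G$ with $\tau=n^{1/\kappa}$. For Theorem 2, minimize over $\mathcal H$ with $\tau=n^{1/\kappa_0}$. For each number of atoms, $M_n$ is continuous in the parameters, so the choice can be made measurably from a countable set.

**Step 3.** For model selection, group the fitted regression vectors that lie at distance less than $\Delta/2$. Keep one vector from each group, and declare active its coordinates of modulus greater than $\Delta/2$.

## 4. Values of the Exponent

If $I$ contains an even integer, then $\kappa=4k-2$, which is the exponent of [4]. Otherwise, no two consecutive multiples of a shape are both even. Hence $sp_+\le\lambda_s\le(2s-1)p_+$, and (2) gives $\kappa\asymp\sqrt k$.

Suppose that $I=[1,p_+]$ with $p_+<2$. Then $\lambda_s(1)=2s-1$, and each interval $(2j,2j+2)$ contains a multiple of each shape. Thus $2s-1\le\lambda_s<2s$. Taking $r=2s=2\lfloor\sqrt k\rfloor$ for the lower bound, and using $\min(2r,4s)\le\sqrt{8rs}$ for the upper bound, we obtain

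$$4\sqrt k-6\le\kappa\le4\sqrt k+1.$$

**Table 1.** The exponent $\kappa(k)$. Smaller values mean faster estimation.

| Shapes | $k=1$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $I=\{1\}$ (Laplace) | 2 | 3 | 4 | 6 | 7 | 10 | 15 |
| $I=[1,1.8]$ | 2 | 4.6 | 4.6 | 6 | 8 | 10 | 16 |
| $2\in I$ (normal allowed) | 2 | 6 | 10 | 14 | 18 | 38 | 78 |

The exponent can be discontinuous in the shape. For $I=\{p\}$ and $k=5$, it equals $7$ at $p=1$ and tends to $5$ as $p\downarrow1$.

## 5. Discussion

With heavy-tailed EP errors, the exponent for identifying the regressions stays bounded as $m$ grows, provided the weights are bounded below. The exponent for estimating them together with their proportions grows like $\sqrt m$. Once normal errors are admitted, both exponents grow linearly.

The constants depend on $m$ and $d$, and no claim is made about computation. The procedure of Section 3 uses the design density, whereas the likelihood procedures do not. Intercepts are not covered. For component-specific shapes and $24\le k<k_0$, the lower bound is proved but the matching upper bound is not. It would follow from Lemma A3 for the finitely many remaining values of $s$.

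## Appendix A

Constants may depend on the fixed quantities of Section 2 and on fixed test functions. Put $H=[c_1,c_2]\times I$.

A *point functional* $\Lambda$ is a finite complex linear combination of partial derivatives at finitely many points, that is, a Schwartz distribution with finite support. Its *rank* is the rank of the bilinear form $(F,F')\mapsto\Lambda(FF')$ on smooth functions. Ranks add over disjoint supports and do not increase when $\Lambda$ is multiplied by a smooth function. In one variable, a functional of order $j$ at one point has rank $j+1$.

We use two classical facts [16] (Part V, Chapter 1). For distinct $\sigma_i>0$ and nonzero polynomials $R_i$, the function $\sum_iR_i(w)\sigma_i^{-w}$ has fewer than $\sum_i(1+\deg R_i)$ real zeros. If the $R_i$ are real constants and the $\sigma_i$ are ordered, it has no more real zeros than the coefficients have sign changes.

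### A.1. Auxiliary Lemmas

**Lemma A1.** *For a complex measure $\nu$ with at most $N$ atoms in a fixed compact convex set $K$, put $\|\nu\|=\max_{|\gamma|<N}|\int z^\gamma d\nu|$.*

*(a) For smooth $F$, $|\int Fd\nu|\le C\|F\|_{C^N(K)}\|\nu\|$.*

*(b) Every sequence of such measures with $\|\nu\|=1$ and at most $N'\le N$ atoms has a subsequence that converges, on smooth functions, to a nonzero point functional of rank at most $N'$.*

**Proof.** Part (a) is the usual Newton–Kergin interpolation bound [17]. If $z_1$ is an atom, write

$$F(z)=F(z_1)+\sum_j(z-z_1)_jF_j(z),\qquad F_j(z)=\int_0^1\partial_jF(z_1+t(z-z_1))\,dt.$$

Interpolate each $F_j$ at the other atoms, by induction. This gives a polynomial of degree less than $N$ that agrees with $F$ at all atoms and has coefficients at most $C\|F\|_{C^N(K)}$.

For (b), part (a) and separability give a subsequence along which both the functionals and the atoms converge. The limit has finite support and a nonzero moment. All determinants $\det(\int F_iF'_j\,d\nu)$ of size $N'+1$ vanish, and so do their limits. □

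**Lemma A2.** *For fixed integers $L$ and $N$, as $t\to\infty$,*

$$\phi_\eta(t)=\sum_{l=1}^LB_l(p)(\sigma t)^{-1-lp}+O(t^{-1-L})\quad\text{in }C^N(H),$$

*where $B_l(p)=-2C_p(-1/2)^l\,\Gamma(1+lp)\sin(\pi lp/2)/l!$.*

**Proof.** We have $\phi_\eta(t)=2C_p\operatorname{Re}\int_0^\infty e^{\mathrm i\sigma ty-y^p/2}dy$. Rotate the path to the ray $\arg y=\pi/(4p_+)$, on which $|e^{\mathrm i\sigma ty}|\le e^{-ct|y|}$. Expand $e^{-y^p/2}$ to order $L$ in $y^p$. The terms integrate to the stated ones, and the term $l=0$ has zero real part. Since $p\ge1$, the remainder and its $p$-derivatives are bounded by $C|y|^L(1+|y|)^C$. Derivatives in $\sigma$ contribute powers of $t|y|$. Integration gives the error bound. □

Different shapes can produce the same singular exponent. The next lemma limits this overlap. Let $q_1<\dots<q_J<2q_1$ be shapes that are not even integers, with $J\le s$. Let $A_j$ consist of the first $s$ positive integers $l$ with $lq_j\notin2\mathbb Z$. Call $l\in A_j$ *private* if $lq_j$ is not an integer multiple of any other $q_{j'}$, and let $t_j$ be the number of private $l$.

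**Lemma A3.** *There is an absolute constant $s_0$ such that $\sum_jt_j>s-J$ whenever $J\le2$, $s\le5$ or $s\ge s_0$.*

**Proof.** Let $v_j\ge2$ be the denominator of $q_j/2$, and let $u_{jj'}$ be the numerator of $q_{j'}/q_j$, both in lowest terms. Omit these moduli when the ratios are irrational. Then $A_j$ consists of the first $s$ nonmultiples of $v_j$, and $l\in A_j$ is private exactly when no $u_{jj'}$ divides it. The ratios $q_{j'}/q_j$ lie in $(1/2,2)\setminus\{1\}$, so $u_{jj'}\ge2$ and $u_{1j'}\ge3$. In particular, $l=1$ is private.

For $J=1$ we have $t_1=s$. For $J=2$, split $A_j$ into successive pairs. Each pair consists of consecutive integers or of consecutive odd integers, and is therefore coprime. Hence $t_j\ge\lfloor s/2\rfloor$, which suffices. For $J\ge3$ and $s\le5$, we have $\sum t_j\ge J>s-J$. It remains to treat large $s$, in three ranges of $J$.

*Bounded $J\ge2$.* By the Heilbronn–Rohrbach inequality [18], the integers divisible by none of a finite list of moduli $u$ have density at least $\prod(1-1/u)$. On an initial interval, inclusion–exclusion has error at most $2^J$. Since $(1-1/v_j)\max A_j\ge s-1$,

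$$t_j\ge(s-1)\prod_u(1-1/u)-2^J,$$

where $u$ runs over the distinct values of $u_{jj'}$. The product is at least $1/J$, and it is at least $2/(J+1)>1/J$ for $j=1$. Thus $\sum t_j>s$ for large $s$.

*The range $J_0\le J\le s^{1/4}$.* For $2\le y\le\sqrt s$, at least $cs/\log y$ integers up to $s$ have no prime factor at most $y$ [19] (Chapter III.6). Take $y=J^2$. These integers avoid all moduli up to $J^2$, and the at most $J$ larger moduli remove at most $s/J$ of them. Hence $t_j\ge cs/\log J-s/J>s/J$ if the absolute constant $J_0$ is large.

*The range $J>s^{1/4}$.* Suppose that $\sum t_j\le s$. For each $j$, every prime $x\le s$, with at most $t_j+1$ exceptions, equals some $u_{jj'}$. For such a prime there is a shape $q_jx/y$ with $x\nmid y$ and $y<2x$.

Some shape $q$ has at most $s^{3/4}$ private integers. Therefore, for at least $cs/\log s$ primes $x\in(s/2,s]$, we can choose a shape $q(x)=qx/y$, and these shapes are distinct. Apply the same observation to each $q(x)$ and the primes $x'\le s/4$. Since $\sum(t_j+1)\le2s$, we obtain at least $c(s/\log s)^2-2s$ pairs $(x,x')$, each with a shape

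$$q(x,x')=q(x)\frac{x'}{y'}=q\frac{xx'}{yy'},\qquad y'<s/2.$$

In lowest terms, $x$ is the only prime above $s/2$ in the numerator of $q(x,x')/q$. Thus $q(x,x')$ determines $x$, then $q(x)$, and then $x'$. For large $s$ this gives $J>s$, a contradiction. □

For $\zeta\in C_c^\infty(0,\infty)$, define

$$\Phi_\zeta(\eta)=\sum_{l\ge1}B_l(p)\sigma^{-1-lp}\zeta(lp).$$

**Lemma A4.** *Let $I$ contain no even integer, and let $\lambda'>\lambda_s$. Let $\Lambda\ne0$ be a point functional supported in $H$ with $\Lambda(\Phi_\zeta)=0$ for all $\zeta\in C_c^\infty(0,\lambda')$. If $s\le5$, or $s\ge s_0$, or at most two shapes occur in its support, then $\operatorname{rank}\Lambda>s$.*

**Proof.** An interval in $[1,\infty)$ without even integers has $p_+<2p_-$. Suppose that the rank is at most $s$. Split $\Lambda$ by shape into parts $\Lambda_j$, with shapes $q_j$ and ranks $s_j\ge1$. Lemma A3 gives $\sum t_j>s-J\ge\sum(s_j-1)$, so $t_j\ge s_j$ for some $j$.

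Put $q=q_j$, and take the largest $i\ge0$ for which $\Lambda'=(p-q)^i\Lambda_j\ne0$. Then $(p-q)\Lambda'=0$, so $\Lambda'(F)$ depends only on $F(\cdot,q)$. For a private $l$, choose $\zeta$ with small support around $lq\le\lambda_s$ and equal to $(w/l-q)^i$ near $w=lq$. Then $\Phi_\zeta$ vanishes near the other shapes, and

$$0=\Lambda(\Phi_\zeta)=B_l(q)\Lambda'(\sigma^{-1-lq}),\qquad B_l(q)\ne0.$$

Thus $w\mapsto\Lambda'(\sigma^{-w})$ has at least $s_j$ real zeros. However, it is a nonzero sum of terms $R(w)\sigma^{-w}$ with $\sum(1+\deg R)=\operatorname{rank}\Lambda'\le s_j$. This is impossible. □

For a point functional $\Lambda$ in the variables $(z,\eta)$, write $\Lambda_\gamma(F)=\Lambda(z^\gamma F(\eta))$. If $\Lambda\ne0$, then some $\Lambda_\gamma\ne0$.

**Lemma A5.** *If $\gamma$ has the least degree among the indices with $\Lambda_\gamma\ne0$, then*

$$\operatorname{rank}\Lambda\ge(|\gamma|+1)\operatorname{rank}\Lambda_\gamma.$$

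**Proof.** Choose functions $F_i,F'_{i'}$ of $\eta$ such that $M=(\Lambda_\gamma(F_iF'_{i'}))$ is invertible of size $\operatorname{rank}\Lambda_\gamma$. Choose a coordinatewise increasing chain of multi-indices $\gamma_0=0,\dots,\gamma_{|\gamma|}=\gamma$ with $|\gamma_j|=j$. Consider the matrix with entries

$$\Lambda\big(z^{\gamma_j}F_i\cdot z^{\gamma-\gamma_{j'}}F'_{i'}\big).$$

Its block $(j,j')$ involves a monomial of degree $|\gamma|+j-j'$. This block vanishes for $j<j'$ and equals $M$ for $j=j'$. The matrix is therefore invertible. □

### A.2. Inverse Inequalities

Changing $b$ multiplies $\Omega$ by an exponential in $\xi$. Hence

$$|Q|_{T,b}\le C(1+T\|b-b'\|)^{d+2}|Q|_{T,b'}.\tag{A1}$$

Define

$$D_T=D_T(G,G')=\max_{b\in S(G),\,b'\in S(G')}\frac{|P_G-P_{G'}|_{T,b}}{(1+T\|b-b'\|)^{d+2}}.$$

Unless more atoms are involved, we use the norm of Lemma A1 with $N=2m$.

**Lemma A6.** *For all $G,G'$ satisfying (C2), $\|G-G'\|\le CD_1$.*

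**Proof.** Otherwise, Lemma A1(b), (3) and (A1) give a point functional $\Lambda\ne0$ with $\Lambda(e^{\mathrm i\xi^T\beta}\phi_\eta(u))=0$ on $W$. All $\eta$-derivatives of $f_\eta$ have exponential tails on $H$. This function of $(\xi,u)$ is therefore real analytic and vanishes everywhere. Differentiating at $\xi=0$ and inverting the Fourier transform gives $\Lambda_\gamma(f_\eta(y))=0$ for all $\gamma$ and $y>0$.

Choose $\Lambda_\gamma\ne0$, absorb the factor $C_p/\sigma$ into it, and use the coordinates $\theta=\sigma^{-p}/2$ and $p$. We have

$$\partial_\theta^i\partial_p^je^{-\theta y^p}=(\log y)^jR_{ij}(y^p)e^{-\theta y^p},\qquad\deg R_{ij}=i+j.$$

Each support point thus contributes $R(y^p,\log y)e^{-\theta y^p}$ with a nonzero polynomial $R$. As $y\to\infty$, the point with the least $p$, and then the least $\theta$, dominates. The sum cannot vanish. □

Put $a=\lfloor\kappa/2\rfloor$, $s=\lfloor2k/(a+2)\rfloor$ and $\lambda_0=0$. Then

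$$a\ge1,\qquad\lambda_s+\tfrac12\le\kappa/2,\qquad(a+2)(s+1)>2k.\tag{A2}$$

For the middle inequality with $s\ge1$, use the pair $(a+2,s)$ in (2) and note that $2a+2>\kappa$. In particular, $s\ge1$ implies that $I$ contains no even integer. The case $s=0$ occurs exactly when $\kappa=4k-2$.

If $s\ge6$, then (A2) gives $a\ge6$, so $2k\ge48$. Thus $k\le23$ implies $s\le5$. If $I$ contains no even integer, then $a=O(\sqrt k)$, and we choose $k_0$ so that $s\ge s_0$ for all $k\ge k_0$.

**Proposition A1.** *Fix $\lambda>\lambda_s$. If $I$ is a point, $\lambda=\lambda_s$ is also allowed. Let $\tau\ge1$.*

*(a) If (C3) holds or $s=0$, then for all $G,G'\in\mathcal G$,*

$$W_1(G^\beta,G'^\beta)\le C(\tau^{-1}+\epsilon^{1/a}),\qquad\epsilon=\max_{T\le\tau}T^{\lambda+1-a}D_T.$$

*(b) If $I$ contains no even integer, then for all $G,G'\in\mathcal H$ the Hausdorff distance satisfies*

$$d_H(S(G),S(G'))\le C\Big(\tau^{-1}+\max_{T\le\tau}T^{p_+}D_T\Big).$$

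**Proof.** It suffices to show that every sequence of triples $(G,G',\tau)$ has a subsequence on which the inequality holds with some constant. We suppress the index and pass to subsequences finitely many times. Put $\nu=G-G'$, and label the atoms of $G$ and $G'$ separately. By Lemma A6, we may assume that $D_1>0$.

*Step 1: the cluster tree.* Diameters refer to the $\beta$-coordinates. A set of atoms is *mixed* if it contains atoms of both measures. The root cluster consists of all atoms and has frequency $T=1$.

Given a cluster with frequency $T$, arrange that all $T\|\beta_j-\beta_{j'}\|$ within it converge. Its *children* are the classes of the relation $T\|\beta_j-\beta_{j'}\|\to0$. A mixed child of diameter at least $1/\tau$ becomes a cluster, with the dyadic frequency $T'\le\tau$ for which $1/2<T'\operatorname{diam}\le1$. Thus $T'/T\to\infty$. All other children are *leaves*. Every nonroot cluster has at least two children, so the construction ends.

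In each cluster $\mathcal C$, choose a regression vector $b$ of $G$. Let $\nu_{\mathcal C}$ be the image of $\nu|_{\mathcal C}$ in the coordinates $z=T(\beta-b)$ and $\eta$. For a nonroot cluster, the atoms inside have $\|z\|\le1$, and those outside have $\|z\|\to\infty$. Each child can be isolated by a cutoff in $z$ with bounded derivatives.

*Step 2: localization.* Choose smooth compactly supported $\omega$ and $\chi\ge0$, $\chi\ne0$, such that $\omega\otimes\chi$ is supported in $W$ and $g(z)=\int\omega(\xi)e^{\mathrm i\xi^Tz}d\xi$ has no real zeros. A translate of $(\omega_0*\omega_0)e^{-\|\xi\|^2}$ works, for a nonzero real even bump $\omega_0$ of small support. Put

$$\chi_j=(u\,d/du)^j\chi,\qquad V_j(\eta)=\int\chi_j(u)\phi_\eta(Tu)\,du.$$

We claim that, for each nonroot cluster, each fixed $j$ and all smooth $F$,

$$\Big|\int F(z)V_j(\eta)\,d\nu_{\mathcal C}\Big|\le C\|F\|_{C^{2m}}D_T.\tag{A3}$$

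The cluster is mixed, so $|P_G-P_{G'}|_{T,b}\le CD_T$. Taking $\Omega=\partial^\gamma\omega\otimes\chi_j$ in (3) gives $\int z^\gamma gV_j\,d\nu=O(D_T)$ for each fixed $\gamma$, where the integral is over all atoms. The polynomial

$$R(z)=\prod_{i\notin\mathcal C}\Big(1-\frac{z^Tz_i}{\|z_i\|^2}\Big)$$

vanishes at the outside atoms and tends to $1$ coefficientwise. Therefore $\int z^\gamma RgV_j\,d\nu_{\mathcal C}=O(D_T)$. Apply Lemma A1(a) on the unit ball to the $z$-marginal of $RgV_j\nu_{\mathcal C}$ and the function $F/(Rg)$. This proves (A3).

*Step 3: the bound on each cluster.* In the setting of (a), we prove by induction from the root that

$$\|\nu_{\mathcal C}\|=O(T^a\epsilon).\tag{A4}$$

Lemma A6 gives this at the root. Suppose that it holds for the parent of $\mathcal C$, which has frequency $T_0$, but that $\|\nu_{\mathcal C}\|/(T^a\epsilon)\to\infty$. The diameter of $\mathcal C$ tends to zero, so $\mathcal C$ contains at most $k$ atoms of each measure. By Lemma A1(b), $\nu_{\mathcal C}/\|\nu_{\mathcal C}\|$ tends to a point functional $\Lambda\ne0$ of rank at most $2k$.

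Isolate $\mathcal C$ inside its parent and rescale. For $|\gamma|\le a$ and smooth $F$, Lemma A1(a) gives

$$\int z^\gamma F(\eta)\,d\nu_{\mathcal C}=O\big((T/T_0)^{|\gamma|}T_0^a\epsilon\big)=O(T^a\epsilon).$$

Hence $\Lambda_\gamma=0$ for $|\gamma|\le a$. If $s=0$, Lemma A5 already gives $\operatorname{rank}\Lambda\ge a+2>2k$, a contradiction.

Let $s\ge1$. Put $\tilde\chi(w)=\int\chi(u)u^{-1-w}du>0$. Integration by parts gives $\int\chi_j(u)u^{-1-w}du=w^j\tilde\chi(w)$. Fix $\gamma$ and an integer $L>\lambda+1$, and define a measure on $[1,Lp_+]$, with at most $2mL$ atoms, by

$$\mu=\sum_{l=1}^L\int z^\gamma B_l(p)\sigma^{-1-lp}\,T^{\lambda-lp}\,\tilde\chi(lp)\,\delta_{lp}\,d\nu_{\mathcal C}.$$

By Lemmas A1(a) and A2, followed by (A3) and $T^{\lambda+1}D_T\le T^a\epsilon$, each fixed moment satisfies

$$\int w^jd\mu=T^{\lambda+1}\int z^\gamma V_j\,d\nu_{\mathcal C}+O(T^{\lambda-L}\|\nu_{\mathcal C}\|)=o(\|\nu_{\mathcal C}\|).$$

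If $\lambda>\lambda_s$, put $\lambda'=\lambda$. For each $\zeta\in C_c^\infty(0,\lambda')$, the function $\zeta(w)T^{w-\lambda}/\tilde\chi(w)$ has derivatives bounded uniformly in $T$. If instead $I=\{p\}$ and $\lambda=\lambda_s$, put $\lambda'=\lambda+1/2$. The same function is then bounded on the fixed set $\{p,\dots,Lp\}$, since $lp<\lambda'$ implies $lp\le\lambda$, and we replace it by its interpolating polynomial on that set.

In both cases, integrating against $\mu$ and applying Lemma A1(a) yields

$$\int z^\gamma\Phi_\zeta\,d\nu_{\mathcal C}=o(\|\nu_{\mathcal C}\|).$$

Thus every $\Lambda_\gamma$ annihilates these $\Phi_\zeta$. Condition (C3) allows us to use Lemma A4, since in the common shape model at most two shapes occur in the limit. Every nonzero $\Lambda_\gamma$ therefore has rank at least $s+1$. Lemma A5 gives

$$\operatorname{rank}\Lambda\ge(a+2)(s+1)>2k,$$

a contradiction. This proves (A4).

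*Step 4: proof of (a).* If $\mathcal C'$ is a child of a cluster with frequency $T$, then (A4) and a cutoff give

$$T^{-1}|\nu(\mathcal C')|\le CT^{-1}\min(1,T^a\epsilon)\le C\epsilon^{1/a}.$$

Choose a reference regression vector in each node. For a 1-Lipschitz function of $\beta$, telescope its integral against $\nu$ along the tree. The root has mass zero. The edge leading to $\mathcal C'$ contributes $O(T^{-1}|\nu(\mathcal C')|)$. The remainder within a leaf that is not mixed has the same bound, because its atoms have one sign. The remainder within a mixed leaf is at most $2/\tau$. Kantorovich–Rubinstein duality proves (a).

*Step 5: proof of (b).* An atom in a mixed leaf is within $1/\tau$ of an atom of the other measure. Consider a leaf that is not mixed, and let $T$ be the frequency of its parent. The parent is mixed, so it suffices to show that $1/T\le CT^{p_+}D_T$. The leaf has mass of modulus at least $\pi_*$.

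If the parent is the root, Lemma A6 and a cutoff give $\pi_*\le CD_1$. Otherwise $T\to\infty$. Since $B_1$ has no zero on $I$, Lemma A2 shows that $V_0$ has one sign on $H$ and that $|V_0|\ge cT^{-1-p_+}$. Applying (A3) to a cutoff for the leaf gives $\pi_*T^{-1-p_+}\le CD_T$, as required. □

### A.3. Least Favourable Pairs

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $e_1$ be the first coordinate vector.

**Proposition A2.** *Fix any integers $r\ge2$ and $s\ge1$, and put $\kappa'=\min(2r-2,2\lambda_s+1)$. For small $\delta>0$, there are $G,G'$ satisfying (C2), with one common shape and at most $\lceil rs/2\rceil$ atoms each, such that*

$$W_1(G^\beta,G'^\beta)\ge c\delta,\qquad h^2(P_G,P_{G'})\le C\delta^{\kappa'}.$$

*The second bound has an additional factor $\log(1/\delta)$ if $2r-2=2\lambda_s+1$.*

**Proof.** Choose $p\in I$ attaining $\lambda_s$. If $p$ is even, use $s=1$ and omit the singular terms below. Fix $\sigma_1<\dots<\sigma_s$ in $[c_1,c_2]$. By the bound on real zeros, there are unique real $\alpha_i$ with

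$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i\sigma_i^{-1-\lambda_j(p)}=0\quad(1\le j<s).$$

By the rule of signs, they are nonzero and alternate. Let $G$ and $G'$ be the normalized positive and negative parts of

$$\sum_{j=0}^{r-1}\sum_{i=1}^s(-1)^j\binom{r-1}{j}\alpha_i\,\delta_{(j\delta e_1,\sigma_i,p)}.$$

The two parts have equal mass, independent of $\delta$, and the signs form a checkerboard. This gives the number of atoms. Since $\sum\alpha_i=1$, the test function $(\delta-\|\beta\|)_+$ gives $W_1\ge c\delta$.

Put $F=\sum_i\alpha_if_{(\sigma_i,p)}$. By construction, $F$ is a polynomial plus $|y|^{\lambda_s}$ times an entire function of $|y|^p$. Given $X=x$, the difference $f_G-f_{G'}$ is a fixed multiple of the $(r-1)$-th finite difference of $F$ with step $t=\delta x_1$. For $|t|\le1/(2r)$,

$$|f_G-f_{G'}|\le C\begin{cases}|t|^{r-1}+|t|^{\lambda_s},&|y|\le2r|t|,\\ |t|^{r-1}(1+|y|^{\lambda_s-r+1}),&2r|t|<|y|\le1,\\ |t|^{r-1}|y|^C(f_G+f_{G'}),&|y|>1.\end{cases}$$

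The last two lines use the mean value theorem. For the last line, note also that each EP density is monotone between $y$ and $y-(r-1)t$, and that both endpoint values occur in $f_G+f_{G'}$.

On $|y|\le1$, the sum $f_G+f_{G'}$ is bounded below. Integrating $(f_G-f_{G'})^2/(f_G+f_{G'})$ bounds the conditional squared Hellinger distance by $C|t|^{\kappa'}$, with a factor $1+|\log|t||$ in the equality case. The same bound is trivial for $|t|>1/(2r)$. In all our applications $\kappa'\le4m-2$, so (C1) permits integration over $X$. For larger $\kappa'$, which we do not use, the statement requires a finite moment of $X$ of order greater than $\kappa'$. □

### A.4. Proofs of the Theorems

Sobolev embedding and one integration by parts in $u$ show that, on the unit Sobolev ball,

$$|\psi_\Omega^{T,b}(x,y)|\le C(1+T|y-x^Tb|)^{-1}.$$

The conditional densities are bounded, so this envelope has second moment at most $C/T$ under every $P_G$. The variance identity for averages in a Hilbert space and the Cauchy–Schwarz inequality give, respectively,

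$$E_G|\mathbb P_n-P_G|_{T,b}^2\le\frac C{nT},\qquad D_T(G,G')\le\frac{C\,h(P_G,P_{G'})}{\sqrt T}.\tag{A5}$$

Since $\sum_{T\le\tau}L_T^{-2}\le C$, the variable $Z=1+M_n(G)$ satisfies $E_GZ^2\le C$. The triangle inequality and (A1) then give

$$D_T(\hat G,G)\le\frac{CZL_T}{\sqrt{nT}},\qquad T\le\tau.\tag{A6}$$

**Proof of Theorem 1.** Apply Proposition A2 to a maximizing pair in (2). Each measure has at most $k$ atoms, and $\kappa'=\kappa\le4m-2$. If $m_0>1$, give total weight $1/2$ to $m_0-1$ further atoms, common to both measures, with the same shape and with regression vectors $-jc_4e_1$, $1\le j<m_0$. The resulting measures belong to $\mathcal G$. Their $W_1$ distance is halved, and their Hellinger distance does not increase.

Le Cam's two-point bound [20], with $\delta=c(n\log n)^{-1/\kappa}$, proves (a). In both cases of (c), the maximizing pair has $2r-2\ne2\lambda_s+1$, so we may take $\delta=cn^{-1/\kappa}$.

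For the upper bounds, let $a$ and $s$ be as in (A2), and apply Proposition A1(a) to $(\hat G,G)$. Since $n^{-1/2}=\tau^{-\kappa/2}$, (A6) gives

$$\epsilon\le CZ\tau^{-\kappa/2}\max_{T\le\tau}L_TT^{\lambda+1/2-a}.\tag{A7}$$

By (A2), this is at most $CZ(\log n)\tau^{-a+\lambda-\lambda_s}$. The difference $\lambda-\lambda_s>0$ is arbitrary, which proves (b).

If $s=0$, or if $\kappa$ is not of the form $2\lambda_j+1$, then $\kappa=2a$ and $\lambda_s+1/2<a$. Choose $\lambda$ with $\lambda+1/2<a$. Since $L_T\le1+\log T$, the maximum in (A7) is bounded.

If $I$ is a point and $\kappa$ is not even, take $\lambda=\lambda_s$. Now $\kappa/2>a$ and $L_T\le1+\log(\tau/T)$, so the maximum is at most $C\tau^{\kappa/2-a}$.

In either case $\epsilon\le CZ\tau^{-a}$, and the risk is at most $C/\tau$. This proves (c). □

**Proof of Theorem 2.** We first show that

$$E_Gd_H(S(\hat G),S(G))\le Cn^{-1/\kappa_0},\qquad G\in\mathcal H.\tag{A8}$$

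If $\kappa_0=4m-2$, take $m_0=1$. Then $\kappa=4m-2$ and $s=0$, so the preceding argument bounds the expected $W_1$ distance by $Cn^{-1/\kappa_0}$ without (C3). On $\mathcal H$ we have $d_H\le W_1/\pi_*$. Otherwise, $I$ contains no even integer and $\kappa_0=2p_++1$. By (A6),

$$\max_{T\le\tau}T^{p_+}D_T\le CZn^{-1/2}\tau^{p_+-1/2}=CZ/\tau,$$

and Proposition A1(b) gives (A8).

Suppose that $G\in\mathcal H(\Delta)$ and $d_H<\Delta/4$. Fitted vectors near the same true vector are then less than $\Delta/2$ apart, while those near different true vectors are more than $\Delta/2$ apart. Estimates of zero coefficients have modulus below $\Delta/4$, and the others have modulus above $3\Delta/4$. Step 3 of Section 3 therefore selects the true model. Markov's inequality proves (a).

For (b), use Proposition A2 with $r=2m$, $s=1$ and $\delta=\Delta$. The weights are $4^{1-m}\binom{2m-1}{j}\ge\pi_*$, so both measures belong to $\mathcal H(\Delta)$. One has a component without active variables, and the other has none. Their models differ, while $nh^2\to0$. The total variation distance between the two sample laws therefore tends to zero, which proves (b). □

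**Proof of Theorem 3.** We use the standard bracketing argument [21]. Cover the weights and atoms by at most $n^C$ cells of diameter $n^{-2}$. Within a cell, each error density is bounded by $f_{\eta_0}(y)+Cn^{-2}e^{-c|y|}$, where $\eta_0$ is a reference value. This bound is even and decreasing in $|y|$. Taking its supremum over shifts of size at most $n^{-2}\|x\|$ adds at most $Cn^{-2}\|x\|$ to its integral. The joint densities in a cell thus have an upper envelope $\bar f$ of integral at most $1+Cn^{-2}$.

Let $f$ be the true joint density. If a cell contains a density $f'$ with $h^2(f,f')\ge M\log n/n$, then

$$\int\sqrt{\bar ff}\le\int\sqrt{f'f}+\Big(\int(\bar f-f')\Big)^{1/2}\le1-\frac{M\log n}{2n}+\frac Cn.$$

By Markov's inequality, the likelihood ratio reaches $n^{-A}$ in that cell with probability at most $Cn^{(A-M)/2}$. Take $M$ large and sum over the cells. With probability at least $1-C/n$, we obtain $h^2(P_{\tilde G},P_G)\le M\log n/n$. On this event, (A5) gives

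$$D_T(\tilde G,G)\le C\sqrt{\frac{\log n}{nT}}\qquad\text{for all }T.$$

Using this bound in place of (A6) in the proof of Theorem 1(b) proves (a). Using it in the proof of Theorem 2(a), with $\tau=(n/\log n)^{1/\kappa_0}$, proves (b). □

## References

1. Khalili, A.; Chen, J. Variable selection in finite mixture of regression models. *J. Am. Stat. Assoc.* **2007**, *102*, 1025–1038.
2. Jiang, Y.; Liu, J.; Zou, H.; Huang, X. Model selection for exponential power mixture regression models. *Entropy* **2024**, *26*, 422.
3. Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Stat.* **1995**, *23*, 221–233.
4. Heinrich, P.; Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Stat.* **2018**, *46*, 2844–2870.
5. Wu, Y.; Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **2020**, *48*, 1981–2007.
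6. Wei, Y.; Mukherjee, S.; Nguyen, X. Minimum Φ-distance estimators for finite mixing measures. *arXiv* **2023**, arXiv:2304.10052.
7. Do, D.; Do, L.; Nguyen, X. Strong identifiability and parameter learning in regression with heterogeneous response. *arXiv* **2022**, arXiv:2212.04091.
8. Khalili, A.; Liu, P.; Nguyen, H.; Ho, N. Joint estimation and feature selection in overspecified finite mixture of regressions. *arXiv* **2026**, arXiv:2610.22851.
9. Gassiat, É.; Naulet, Z. Minimax estimation of the order of separated Gaussian location mixtures. *arXiv* **2026**, arXiv:2612.04129.
10. Qiao, M.; Guruganesh, G.; Rawat, A.S.; Dubey, A.; Zaheer, M. A Fourier approach to mixture learning. *arXiv* **2022**, arXiv:2210.02415.
11. Kalavasis, A.; Kothari, P.K.; Li, S.; Zampetakis, M. Learning mixture models via efficient high-dimensional sparse Fourier transforms. *arXiv* **2026**, arXiv:2601.05157.
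12. Hoderlein, S.; Klemelä, J.; Mammen, E. Analyzing the random coefficient model nonparametrically. *Econom. Theory* **2010**, *26*, 804–837.
13. Ibragimov, I.A.; Has'minskii, R.Z. *Statistical Estimation: Asymptotic Theory*; Springer: New York, NY, USA, 1981.
14. Sauer, T. Prony's method in several variables: Symbolic solutions by universal interpolation. *J. Symb. Comput.* **2018**, *84*, 95–112.
15. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
16. Pólya, G.; Szegő, G. *Problems and Theorems in Analysis II*; Springer: Berlin, Germany, 1976.
17. Kergin, P. A natural interpolation of $C^K$ functions. *J. Approx. Theory* **1980**, *29*, 278–293.
18. Heilbronn, H. On an inequality in the elementary theory of numbers. *Proc. Camb. Philos. Soc.* **1937**, *33*, 207–209.
19. Tenenbaum, G. *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed.; American Mathematical Society: Providence, RI, USA, 2015.
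20. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
21. Wong, W.H.; Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Stat.* **1995**, *23*, 339–362.
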